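# Uninformative Runs, Informative Ensembles: A BBP Transition across Restarts of Finite-Time Gradient Flow in Phase Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

In high-dimensional phase retrieval, a randomly initialized run of gradient flow is uncorrelated with the teacher at any fixed time. We ask whether the *cloud* formed by many such runs on the same data is nevertheless elongated toward the teacher. For Gaussian inputs, bounded labels and smooth even losses of bounded curvature, we characterize the covariance of this cloud in operator norm at every fixed time. In two families of models we deduce that its principal axis undergoes a BBP transition, whose threshold and overlap do not depend on time and which can precede the transition of the Hessian. For one-bit labels and a log-cosh correlation loss, there is a range of finite sample ratios in which the cloud reveals the teacher while, at every fixed time, no eigenvector of the Hessian does. For a saturated quartic loss with mostly random labels, in the limit of large sample ratio, the two thresholds differ by a factor that tends to four as the saturation level grows. In both families the number of runs needed is linear in the dimension.

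## 1 Introduction

When gradient descent fails on a non-convex problem, the usual remedy is to discard the result and restart. In high dimension this seems of little use, because all random initializations have the same macroscopic behavior.

Sarao Mannelli, Biroli, Cammarota, Krzakala, Urbani and Zdeborová [1] proposed a description of this behavior for phase retrieval. The flow first evolves as if the labels were shuffled, and approaches spurious *threshold states* orthogonal to the teacher. It escapes when the Hessian of these states acquires an informative outlier, through a transition of Baik–Ben Arous–Péché (BBP) type [2]. In this picture, a run below the transition is wasted.

This description concerns one state at a time. Here we ask how the states are arranged relative to each other. Can an observer who sees only the weights of the wasted runs, and never the data, find the teacher?

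**Phase retrieval with restarts.** Let $M=\lfloor\alpha N\rfloor$, and let $X$ have $M$ independent rows $x_m\sim\mathcal N(0,I_N/N)$. The teacher is $\sqrt N\theta$, with $\theta$ an independent uniform unit vector, and $y_m=\sqrt N\,x_m\cdot\theta$. The labels $Y_m$ lie in a compact interval and are obtained independently from the $y_m$ through a fixed channel. With $\hat y=XW$, the loss is $\sum_m\ell(\hat y_m,Y_m)$. We write $f=\partial_{\hat y}\ell$ and $D=\partial^2_{\hat y}\ell$, and assume throughout:

**(A)** *The function $\ell$ is smooth and even in $\hat y$. The curvature $D$ and its partial derivatives up to order two are bounded.*

A run starts uniformly on the sphere of radius $\sqrt N$ and follows

$$\dot W_t=-X^\top f(XW_t,Y)+\mu_tW_t,\qquad \mu_t=\tfrac1N\,(XW_t)\cdot f(XW_t,Y).\tag{1}$$

Its overlap $\theta\cdot W_t/\sqrt N$ is $O(N^{-1/2})$ at every fixed time (Lemma 1). As in [1], its Hessian is $X^\top\mathrm{diag}(D(\hat y_m,Y_m))X-\mu_tI$. Let $\Omega_t$ be the largest value of $(u\cdot\theta)^2$ over unit eigenvectors $u$ of the Hessian.

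We write $\mathbb E_0$ for the average over initializations at fixed teacher and data. The covariance of the cloud is

$$\Sigma_t=\mathbb E_0[W_tW_t^\top],$$

and its *principal axis* $v_t$ is a top unit eigenvector.

**Related work and our main contributions.**

The threshold in [1] is computed with the theory of spectral estimators [3, 4]. That analysis was extended to the time-dependent Hessian in [5] and to Kac–Rice minima in [6]. Montanari and Wang [7] established the Hessian transition rigorously after any fixed number of gradient steps. These works examine one state at a time. Dynamical mean-field theory [8] covers finitely many runs jointly, which does not locate the extreme eigenvalues of $\Sigma_t$.

Averaging over replicas was introduced as an algorithm for tensor PCA in [9]; see [10] for recent results on averaged dynamics. Closest to our question, Wei, Damian and Lee [11] recover even single-index teachers from the top eigenvector of the time-averaged second moment of a Langevin trajectory. They compare that trajectory with a Brownian motion and obtain sample bounds up to constants. Here there is no injected noise and the thresholds are exact. An equilibrium analogue of our characterization is the resolvent formula for the high-temperature Sherrington–Kirkpatrick correlation matrix [12].

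Our contributions are the following.

- Under (A), at any fixed $\alpha$ and $t$, we express $\Sigma_t$ in operator norm through matrices $X^\top\mathrm{diag}(\psi(Y_m))X$ (Theorem 4).
- We compute the overlap of the principal axis at all fixed times in two cases: concave correlation losses with one-bit labels at finite $\alpha$ (Theorem 1), and saturating losses with diluted labels at large $\alpha$ (Theorem 2). In each case we exhibit a regime where the cloud is informative and the Hessian eigenvectors are not.
- Above these thresholds, order $N$ runs are necessary and sufficient, with a constant that stays bounded as the fixed time increases (Theorem 3).

## 2 BBP on the cloud of restarts

Limits are in probability, and $N\to\infty$ is always taken first.

### 2.1 One-bit labels at finite sample ratio

**Theorem 1.** *Let $Y=\mathbf 1\{|y|>y_0\}$ with $y_0>0$. Let $\ell=-Y\sigma(\hat y)$ satisfy (A), with $\sigma''>0$. Put*

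$$a=\alpha\,\mathbb P(Y=1),\qquad \beta=\mathbb E[y^2\mid Y=1]-1>0 .$$

*(i) For every fixed $t>0$,*

$$(v_t\cdot\theta)^2\longrightarrow\frac{(a\beta^2-1)_+}{a\beta^2+\beta}.$$

*(ii) Suppose also that $\beta<1$ and that $\sigma''$ is strictly decreasing on $[0,\infty)$. There is $\varepsilon>0$, independent of $t$, such that if $1<a\beta^2<1+\varepsilon$, then $\Omega_t\to0$ for every fixed $t\ge0$.*

For example, take $\sigma=\log\cosh$ and let $y_0$ be the median of $|y|$. Then $\beta\approx0.857$, and the cloud reveals the teacher above $\alpha=2/\beta^2\approx2.72$. Just above this value, the weights of a single run and all its Hessian eigenvectors are uninformative, however large the fixed time.

### 2.2 Diluted labels and the quartic loss

The simulations of [1] compare true labels with random ones. We interpolate between the two. Fix a bounded measurable $\varphi$. With probability $p$ the label is $\varphi(y_m)$, and otherwise it is $\varphi$ of a fresh standard Gaussian. We take

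$$p=\sqrt{\gamma/\alpha},\qquad t=\tau/\sqrt\alpha ,$$

and let $\alpha\to\infty$ after $N\to\infty$, with $\gamma,\tau>0$ fixed. The rescaling of time compensates for the growth of the gradient with $\alpha$.

Let $G,G'$ be independent standard Gaussians, and let $\bar D(Y)=\mathbb E_G D(G,Y)$. Define

$$b=\mathbb E[\bar D(\varphi(G))(1-G^2)],\qquad \gamma_{\rm cloud}=\frac{\mathbb E\,\bar D(\varphi(G))^2}{b^2},\qquad \gamma_{\rm Hess}=\frac{\mathbb E\,D(G',\varphi(G))^2}{b^2}.$$

Let $\chi_{\rm sc}$ be the Cauchy transform of the semicircle law on $[-2,2]$. For $\beta>0$, let $\nu_\beta$ be the law with Cauchy transform $1/(z-\beta-\chi_{\rm sc}(z))$. It consists of a density on $[-2,2]$ and an atom of mass $(1-\beta^{-2})_+$ at $\beta+1/\beta$. The *teacher spectral measure* of a symmetric matrix is $\sum_i(u_i\cdot\theta)^2\delta_{\lambda_i}$, summed over an orthonormal eigenbasis.

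**Theorem 2.** *Assume (A), that $\hat yf$ and $\partial_{\hat y}(\hat yf)$ are bounded, and that $b>0$. In the limit above, for every $\tau>0$:*

*(i) $(v_t\cdot\theta)^2\to(1-\gamma_{\rm cloud}/\gamma)_+$.*

*(ii) After an affine rescaling of the Hessian, its teacher spectral measure converges to $\nu_{\sqrt{\gamma/\gamma_{\rm Hess}}}$. In particular, $\Omega_t\to0$ if $\gamma\le\gamma_{\rm Hess}$.*

By Jensen's inequality, $\gamma_{\rm cloud}<\gamma_{\rm Hess}$ unless the loss is quadratic in $\hat y$ for almost every label. The part of the curvature that depends on the predicted label is noise for the Hessian, and the cloud averages it out.

To compare with [1], take $\varphi(u)=L^2\tanh^2(u/L)$ and $\ell=\frac14(\varphi(\hat y)-Y)^2$. As $L\to\infty$ this becomes the quartic loss, with $D=3\hat y^2-y^2$ and $\bar D=3-y^2$. By dominated convergence, $b\to2$, $\mathbb E\bar D^2\to6$ and $\mathbb ED^2\to24$. Hence

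$$\gamma_{\rm cloud}\to\tfrac32,\qquad \gamma_{\rm Hess}\to6 .$$

### 2.3 The number of runs

Given $K$ independent runs on the same data, let $\hat v_t$ be a top unit eigenvector of $\hat\Sigma_t=\frac1K\sum_kW^k_t(W^k_t)^\top$.

**Theorem 3.** *(i) Assume (A) and fix $\alpha,t$. If $K=o(N)$, every unit vector $\hat\theta$ computed from $W^1_t,\dots,W_t^K$ alone satisfies $\mathbb E(\hat\theta\cdot\theta)^2\to0$.*

*(ii) Assume $a\beta^2>1$ in Theorem 1, or $\gamma>\gamma_{\rm cloud}$ in Theorem 2. There is a constant $C$, independent of $t\ge1$ (respectively $\tau\ge1$), such that for $K=\lceil\kappa N\rceil$ with $\kappa>1$, in the limit of that theorem,*

$$\limsup\ \mathbb E\big[1-(\hat v_t\cdot v_t)^2\big]\le C\kappa^{-1/2}.$$

## 3 Characterization of the cloud

The covariance is built from products of Hessians along trajectories. We describe a basis in which such products can be averaged over the initialization.

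For $d\in\mathbb R^M$, put $H(d)=X^\top\mathrm{diag}(d)X$ and $\langle d\rangle=\frac1N\sum_md_m$. Products of vectors are entrywise. Set $\Phi()=I$ and $\Phi(d)=H(d)-\langle d\rangle I$. Define $\Phi$ with more arguments by the recursion, for $k\ge1$,

$$\Phi(d)\,\Phi(d_1,\dots,d_k)=\Phi(d,d_1,\dots,d_k)+\Phi(dd_1,d_2,\dots,d_k)+\langle dd_1\rangle\,\Phi(d_2,\dots,d_k).\tag{2}$$

These multilinear expressions are the Wick products, or free Kailath–Segall polynomials, of free probability [13]. Iterating (2) writes $\Phi(d_1)\cdots\Phi(d_k)$ as a sum of at most $3^k$ terms. Each term is a single Wick product multiplied by scalars $\langle\cdot\rangle$, and no minus sign appears.

We need correlated initializations. Let $\omega$ be a standard Gaussian matrix with $N$ rows and a fixed number of columns. A *run* now starts from $\sqrt N g/|g|$, where $g=\omega c$ for a deterministic unit vector $c$. A *curvature vector* is a finite entrywise product of vectors $(D(\hat y_m(s),Y_m))_{m\le M}$, each taken from some run at some time.

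Consider two runs whose vectors $g$ have correlation $\rho$. Let $d_s$ be the curvature of the first run at time $-s$ if $s<0$, and of the second run at time $s$ if $s\ge0$. Put

$$Z_t=\exp\Big(2\int_0^t\mathbb E_0[\langle d_s\rangle-\mu_s]\,ds\Big).$$

**Theorem 4.** *Assume (A) and fix $\alpha,t$. The following hold, with matrix errors tending to zero in operator norm.*

*(i)*

$$\Sigma_t=\frac1{Z_t}\int_0^1d\rho\sum_{k\ge0}(-1)^k\int_{-t<s_1<\dots<s_k<t}\mathbb E_0\big[\Phi(d_{s_1})\cdots\Phi(d_{s_k})\big]\,ds+o(1).\tag{3}$$

*(ii) For curvature vectors $d_1,\dots,d_k$, we have $\langle d_1\rangle=\langle\mathbb E_0d_1\rangle+o(1)$ and*

$$\mathbb E_0\,\Phi(d_1,\dots,d_k)=\Phi(\mathbb E_0d_1,\dots,\mathbb E_0d_k)+o(1).\tag{4}$$

*(iii) For every curvature vector $d$ there is a data-dependent function $\psi$ with $\max_m|\mathbb E_0d_m-\psi(Y_m)|\to0$. It satisfies $\|\psi\|_\infty\le\|\mathbb E_0d\|_\infty$, and its Lipschitz constant is bounded independently of $N$.*

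Thus averaging over restarts replaces each argument of a Wick product by its regression on the label. In the settings of Section 2, the regressions that contribute are asymptotically multiples of one function. Then $\Sigma_t$ is a function of a single spiked matrix, and its expansion in the orthogonal polynomials of that matrix has nonnegative coefficients. This positivity keeps the outlier at the top of the spectrum at all times.

Theorem 4 is proved in Appendix A, Theorems 1 and 2 in Appendix B, and Theorem 3 in Appendix C.

## 4 Discussion

The Hessian transition tells us when one state has a distinguished direction toward the teacher. In the models above, the arrangement of the states reveals the teacher at a smaller sample size. The cloud reproduces a spectral estimator, so it does not improve on the optimal method for an observer who has the data [4]. It shows that this information is present in weights that are individually uninformative, and that further training does not erase it.

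Our results have three limitations. First, time is fixed before $N\to\infty$. This is the order of limits that defines threshold states, but we make no claim for times growing with $N$, and we do not prove that a single run stays trapped forever. Second, (A) excludes the unsaturated quartic loss. Third, for general labels at finite $\alpha$, Theorem 4 involves several non-commuting matrices, and we have no closed formula for the threshold.

## Appendix A. Averaging over the initialization

We fix $\alpha$ and a time horizon. Vectors carry the Euclidean norm $|\cdot|$ and matrices the operator norm $\|\cdot\|$. A vector in $\mathbb R^M$ inside a matrix product stands for the corresponding diagonal matrix.

In this appendix, $\xi=O(r_N)$ means that every moment of $|\xi|/r_N$ has finite limsup. We write $\tilde O(r_N)$ for $O(N^\epsilon r_N)$ for all $\epsilon>0$, and $o(1)$ if all moments tend to zero. For instance, $e^{C\|X\|^2}$ and $\sqrt N/|g|$ are $O(1)$. The class $\tilde O$ is stable under maxima over polynomially many indices.

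A *test vector* is a unit vector that may depend on the teacher and the data, but not on $\omega$. Test vectors suffice to bound the norm of a matrix $\mathbb E_0[\cdot]$. All estimates are uniform in test vectors, indices, times and the vectors $c$.

We use three standard facts.

- The Gaussian Poincaré inequality: $\mathbb E_0|F-\mathbb E_0F|^q\le C_q\mathbb E_0|\nabla F|^q$ for $q\ge2$.
- The covariance identity (see [14]), where $\omega_\rho=\rho\omega+\sqrt{1-\rho^2}\,\omega'$ and $\omega'$ is an independent copy:
$$\mathrm{Cov}_0(F,F')=\int_0^1\mathbb E_0[\nabla F(\omega)\cdot\nabla F'(\omega_\rho)]\,d\rho .\tag{5}$$
- Schur's bound [15, §5.5]: the norm of a Hadamard product $B\circ B'$ is at most the largest row norm of either factor times the largest column norm of the other. In particular, it is at most $\|B\|\|B'\|$.

Since $\ell$ is even, runs are odd functions of $\omega$, and curvature vectors are even.

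### A.1 The linearized flow

Along a run, let $J_t=\nabla_gW_t$. Let $\mathcal U(t,s)$ solve $\partial_t\mathcal U=(\mu_t-H(d_t))\,\mathcal U$ with $\mathcal U(s,s)=I$.

**Lemma 1.** *For every test vector $u$, we have $J_t=O(1)$ and $u\cdot W_t=O(1)$. The matrix $\mathcal E_t=J_t-\mathcal U(t,0)$ satisfies $u^\top\mathcal E_t=o(1)$ and $\max_m|x_m^\top\mathcal E_t|=o(1)$.*

*Proof.* On the ball of radius $\sqrt N$, we have $|\nabla_W\mu|\le C\|X\|^2/\sqrt N$, and the field in (1) is $C\|X\|^2$-Lipschitz. Gronwall's lemma gives $J_t=O(1)$. Oddness and Poincaré then give $u\cdot W_t=O(1)$.

It also follows that $\nabla d=O(1)$ for every curvature vector, and that $\mu_t$ and $\langle d\rangle$ have gradients $O(N^{-1/2})$. These two scalars therefore equal their $\mathbb E_0$-means up to $O(N^{-1/2})$.

Duhamel's formula reads

$$J_t=\frac{\sqrt N}{|g|}\,\mathcal U(t,0)\Big(I-\frac{W_0W_0^\top}N\Big)+\int_0^t\mathcal U(t,s)W_s\,(\nabla_g\mu_s)^\top ds .$$

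So it suffices to show that $N^{-1/2}u^\top\mathcal U(t,s)W_s$ and $N^{-1/2}\|X\mathcal U(t,s)W_s\|_\infty$ are $o(1)$.

Suppose that a vector $V$ is odd and $\nabla V=\tilde O(1)$. By Poincaré, $u\cdot V$ and $\|XV\|_\infty$ are $\tilde O(1)$. The vector $H(d)V$ is again odd, and its gradient is

$$H(d)\nabla V+X^\top\mathrm{diag}(XV)\nabla d=\tilde O(1).$$

By induction, these bounds hold for every $V=H(d_1)\cdots H(d_k)W_s$.

Now $\mathcal U(t,s)$ equals $e^{\int_s^t\mu}$ times the Dyson series of $-H(d_\cdot)$, whose $k$-th term has norm at most $(C\|X\|^2)^k/k!$. Truncate the series, let $N\to\infty$, and then remove the truncation. ∎

*Proof of Theorem 4(i).* By oddness, (5) and Lemma 1,

$$\Sigma_t=\int_0^1\mathbb E_0[\mathcal U(t,0)\,\mathcal U'(t,0)^\top]\,d\rho+o(1),$$

where the prime denotes the second run. Write $\mu-H(d)=(\mu-\langle d\rangle)-\Phi(d)$, replace the scalar by its mean, and multiply the two Dyson series. ∎

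The $k$-th term of the sum in (3) is at most $(C+C\|X\|^2)^k/k!$. Limits in $N$ can therefore be taken term by term.

### A.2 Cavity estimates

Introduce the square matrices of size $N+M$

$$T=\begin{pmatrix}I&X^\top\\X&XX^\top-I\end{pmatrix},\qquad \Delta(d)=\begin{pmatrix}-\langle d\rangle I&0\\0&\mathrm{diag}(d)\end{pmatrix},$$

and put $T(d_1,\dots,d_k)=T\Delta(d_1)T\cdots\Delta(d_k)T$. Call its upper left, lower left and lower right blocks $\Phi$, $R$ and $Q$. Block multiplication gives

$$\begin{aligned}\Phi(d_1,\dots)&=X^\top d_1R(d_2,\dots)-\langle d_1\rangle\Phi(d_2,\dots),\\ R(d_1,\dots)&=X\Phi(d_1,\dots)-d_1R(d_2,\dots).\end{aligned}\tag{6}$$

Multiplying the second line by $X^\top d$ and using the first gives (2). So the block $\Phi$ is the Wick product.

A *chain* of length $k\ge0$ is a matrix $XH(d_1)\cdots H(d_k)X^\top$ built from curvature vectors. Expanding each factor $T=\binom IX(I\ \ X^\top)-\mathrm{diag}(0,I)$ shows that

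$$Q(d_1,\dots,d_k)=XH(d_1)\cdots H(d_k)X^\top+(\text{a diagonal matrix})+\sum c\;d'Bd''.\tag{7}$$

The sum is finite, the scalars $c$ are bounded, $d'$ and $d''$ are curvature vectors (possibly empty products), and the $B$ are shorter chains.

**Lemma 2.** *For curvature vectors $d_1,\dots,d_k$, the following are $\tilde O(N^{-1/2})$:*

- *all entries of $Q(d_1,\dots,d_k)$ and of $R(d_1,\dots,d_k)\theta$;*
- *all off-diagonal entries of a chain;*
- *$\frac1N\mathrm{tr}\,\Phi(d_1,\dots,d_k)$, if $k\ge1$.*

*Proof.* We leave one sample out, a device used for this problem in [16]. A superscript $(m)$ means that row $m$ of $X$ is set to zero, the runs are recomputed from the same $\omega$, and entry $m$ of each curvature vector is set to zero. These objects are independent of $x_m$.

At $W_s^{(m)}$, the two vector fields differ by at most $C|x_m|\,|x_m\cdot W_s^{(m)}|=O(1)$. By Gronwall, $W_s-W_s^{(m)}=O(1)$, and so $d-d^{(m)}=O(1)$. Hence $\Delta(d)-\Delta(d^{(m)})$, $T-T^{(m)}$ and $\Phi-\Phi^{(m)}$ all have Frobenius norm $O(1)$. Concentration of Gaussian quadratic forms then gives

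$$x_m^\top\Phi^{(m)}x_m=\tfrac1N\mathrm{tr}\,\Phi+O(N^{-1/2}).\tag{8}$$

Let $e_m$ be the basis vector of sample $m$. We prove by induction on $k$ the trace bound together with

$$e_m^\top T(d_1,\dots,d_k)=(x_m^\top,0)\,T^{(m)}(d_1^{(m)},\dots,d_k^{(m)})+\tilde O(N^{-1/2}).\tag{9}$$

The main term in (9) is conditionally Gaussian, with entries $\tilde O(N^{-1/2})$. For $k=0$, the error is exactly $(|x_m|^2-1)e_m^\top$.

Assume (9) for $k-1$. By (6),

$$\tfrac1N\mathrm{tr}\,\Phi(d_1,\dots,d_k)=\tfrac1N\sum_md_{1,m}\Big[e_m^\top R(d_2,\dots,d_k)x_m-\tfrac1N\mathrm{tr}\,\Phi(d_2,\dots,d_k)\Big].$$

This is $\tilde O(N^{-1/2})$ by (8) and (9).

Next multiply (9) for $k-1$ on the right by $\Delta(d_k)T$. Replacing $\Delta(d_k)$ by $\Delta(d_k^{(m)})$ costs $\tilde O(N^{-1/2})$, since their difference is diagonal with Frobenius norm $O(1)$. We are left with $zT$, where

$$z=(x_m^\top,0)\,T^{(m)}(d^{(m)}_1,\dots,d^{(m)}_{k-1})\,\Delta(d_k^{(m)}),\qquad ze_m=0 .$$

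The matrices $T$ and $T^{(m)}$ differ only in the row and column of sample $m$. Therefore

$$zT-zT^{(m)}=\big(x_m^\top\Phi^{(m)}(d_1^{(m)},\dots,d_k^{(m)})\,x_m\big)\,e_m^\top .$$

This is $\tilde O(N^{-1/2})$ by (8) and the trace bound, which completes the induction.

The bounds on $Q$ and $R\theta$ follow from (9). The bound on chains follows from (7), by induction on the length. ∎

We will differentiate using the factorization

$$T(d_1,\dots,d_k)=T(d_1,\dots,d_{j-1})\,\Delta(d_j)\,T(d_{j+1},\dots,d_k).\tag{10}$$

It shows that the gradient of $\theta^\top\Phi\theta$ with respect to $d_j$ is an entrywise product of two vectors of the form $R\theta$, plus $O(N^{-1/2})$. By Lemma 2 and Poincaré,

$$\theta^\top\Phi(d_1,\dots,d_k)\theta=\theta^\top\,\mathbb E_0\Phi(d_1,\dots,d_k)\,\theta+o(1).\tag{11}$$

### A.3 Decoupling of the samples

Write $B^\circ$ for the off-diagonal part of $B$.

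**Lemma 3.** *Let $B,B'$ be chains and $u\in\mathbb R^M$ a test vector. Let $\eta$ be an odd vector with bounded entries and $\nabla\eta=O(1)$. Then*

$$\xi(B,B'):=(u\eta)^\top(B^\circ\circ B'^\circ)=o(1).$$

*Proof.* We use induction on the total length of the two chains. Schur's bound gives $\xi=O(1)$, so it is enough to show that $\mathbb E|\xi|^2\to0$.

Each coordinate $\xi_p=\sum_{m\ne p}u_m\eta_mB_{mp}B'_{mp}$ is odd. Hence $\mathbb E_0|\xi|^2\le C\,\mathbb E_0\sum_p|\nabla\xi_p|^2$. Treat $\eta$ and each occurrence of a curvature vector as a separate variable. Since these have gradients $O(1)$, it suffices to show that the squared partial derivatives of the $\xi_p$ sum to $o(1)$.

For $\eta$, this sum is $\sum_mu_m^2\sum_{p\neq m}B_{mp}^2B_{mp}'^{\,2}=\tilde O(1/N)$, by Lemma 2.

For an occurrence $d$ in $B$, write $B=B_1dB_2$ with shorter chains $B_1,B_2$. Then

$$\frac{\partial\xi_p}{\partial d_n}=(B_2)_{np}\,\Xi_{np},\qquad \Xi=B_1^\top\mathrm{diag}(u\eta)B'^\circ,\qquad\|\Xi\|_F=O(1).$$

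The terms with $n\ne p$ contribute $\tilde O(1/N)$, by Lemma 2. For $n=p$ we have $\Xi_{pp}=\xi_p(B_1,B')$, so these terms contribute $o(1)$ by induction. Occurrences in $B'$ are treated symmetrically. ∎

**Lemma 4.** *For curvature vectors $d,d_1,\dots,d_k$, we have $\mathbb E_0[(d-\mathbb E_0d)\,R(d_1,\dots,d_k)]=o(1)$.*

*Proof.* Take test vectors $u,w$. By (5), it suffices to show, uniformly in $\rho$, that

$$\sum_mu_m\,\nabla d_m(\omega_\rho)\cdot\nabla(Rw)_m(\omega)=o(1).$$

We work on the enlarged Gaussian space $(\omega,\omega')$. By (10),

$$\nabla(Rw)=\sum_j\Big[Q_j\,\mathrm{diag}(w_j)\nabla d_j-w_j'\,(\nabla\langle d_j\rangle)^\top\Big],$$

where $Q_j=Q(d_1,\dots,d_{j-1})$ and the vectors $w_j,w'_j$ are $O(1)$. The second term contributes $O(N^{-1/2})$.

The gradient of a curvature vector is a finite sum of terms $\mathrm{diag}(\eta)X\nabla W_s$. Here $\eta$ is obtained by replacing one factor $D$ by $\partial_{\hat y}D$, so it satisfies the hypotheses of Lemma 3. The first term therefore contributes a finite sum of bounded multiples of

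$$(u\eta)^\top\big(Q_j\circ XJJ'^\top X^\top\big)(\eta'w_j),$$

where $J,J'$ are Jacobians of runs.

Replace $J$ and then $J'$ by the propagators $\mathcal U,\mathcal U'$. By Lemma 1, the first replacement changes $XJJ'^\top X^\top$ by a matrix whose largest row norm is $o(1)$. The second changes it by a matrix whose largest column norm is $o(1)$. Both errors are negligible by Schur's bound. The same bound allows us to truncate the two Dyson series.

It remains to show that $(u\eta)^\top(Q_j\circ B)=o(1)$ for a chain $B$. The diagonal of $Q_j$ is negligible by Lemma 2. For its off-diagonal part, use (7) and apply Lemma 3 with $\eta d'$ in place of $\eta$. ∎

*Proof of Theorem 4(ii).* Concentration of $\langle d\rangle$ was shown in the proof of Lemma 1. Apply $\mathbb E_0$ to (6) and use Lemma 4. The averages of $\Phi$ and $R$ then satisfy (6) with $\mathbb E_0d_1$ in place of $d_1$, up to $o(1)$. Induction on $k$ gives (4). ∎

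### A.4 Dependence on the labels

*Proof of Theorem 4(iii).* Regard $\bar d_m=\mathbb E_0d_m$ as a function of arbitrary labels and of $X$ in the convex set $\{\|X\|\le6+\sqrt\alpha\}$. An infinitesimal perturbation $(\delta X,\delta Y)$ changes the field in (1) by at most

$$C\Big(|\delta X\,W_s|+|\delta X^\top f|+\sum_n|\hat y_n|\,|\delta Y_n|\Big).$$

The vectors $W_s$ and $f(XW_s,Y)$ are odd, so by Poincaré their second-moment matrices have bounded norm. The $\mathbb E_0$-mean of the display is therefore at most $C(\|\delta X\|_F+\sum_n|\delta Y_n|)$. By Gronwall, $|\delta\bar d_m|$ obeys a bound of the same form.

Fix $m\ne n$. Remove the $\theta$-components of $x_m$ and $x_n$, and replace $Y_n$ by $Y_m$. This changes $\bar d_m-\bar d_n$ by at most

$$C|Y_m-Y_n|+C(|y_m|+|y_n|)/\sqrt N .$$

Condition on the teacher, the labels and the other rows, assuming that these rows form a matrix of norm at most $2+\sqrt\alpha$. The two modified rows are independent Gaussians on $\theta^\perp$, with variance $1/N$ per coordinate. Project each onto the ball of radius 2, which changes them only with exponentially small probability.

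The difference $\bar d_m-\bar d_n$ is now a $C$-Lipschitz function of the two Gaussian rows. It changes sign when they are exchanged, so it has mean zero. Gaussian concentration and a union bound give, with probability tending to one,

$$|\bar d_m-\bar d_n|\le C|Y_m-Y_n|+N^{-1/3}\quad\text{for all }m,n .$$

Take $\psi(Y)=\min\{\max_n\bar d_n,\ \min_n(\bar d_n+C|Y-Y_n|)\}$. ∎

## Appendix B. The BBP thresholds

From now on, $o(1)$ refers to convergence in probability, and inequalities hold with probability tending to one. Let $U_k$ be the Chebyshev polynomials defined by $U_{-1}=0$, $U_0=1$ and $U_{k+1}=xU_k-U_{k-1}$. They satisfy $|U_k|\le U_k(2)$ on $[-2,2]$.

### B.1 Proof of Theorem 1(i)

**The reference matrix.** Let $\mathcal S=\{m:Y_m=1\}$ and $A=H(Y)$. Restrict $X$ to the rows in $\mathcal S$. Its column along $\theta$ has squared norm tending to $a(1+\beta)$, and the other columns are Gaussian and independent of it. By rotational invariance, only the norm of that column matters. So up to $o(1)$, $A$ is a Gaussian spiked covariance matrix.

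We recall the facts about this model [17, 18]. Put $\lambda_\pm=(1\pm\sqrt a)^2$. Let $\mathcal B=[\lambda_-,\lambda_+]$, with the point 0 added if $a<1$.

- All eigenvalues except the largest approach $\mathcal B$.
- If $a\beta^2\le1$, the largest tends to $\lambda_+$.
- If $a\beta^2>1$, it tends to $\lambda_*=(1+\beta)(a+1/\beta)>\lambda_+$, and the squared overlap of its eigenvector with $\theta$ tends to $(a\beta^2-1)/(a\beta^2+\beta)$.

A Schur complement also gives

$$\theta^\top(z-A)^{-1}\theta\to\frac{\chi}{1-a\beta\chi/(1-\chi)},\qquad z=\frac1\chi+\frac a{1-\chi},\tag{12}$$

where $\chi(z)$ is the Marchenko–Pastur Cauchy transform. The limiting measure has no atom at $\lambda_+$.

**A positive expansion.** By (2), the Wick product of $k$ copies of $Y$ is $\Pi_k(A)+o(1)$, where

$$\Pi_0=1,\qquad\Pi_1=\lambda-a,\qquad\Pi_{k+1}=(\lambda-a-1)\Pi_k-a\Pi_{k-1}.$$

With $x=(\lambda-a-1)/\sqrt a$, we have $\Pi_k=a^{k/2}U_k(x)+a^{(k-1)/2}U_{k-1}(x)$ and $\Pi_k(0)=(-a)^k$. These are the Marchenko–Pastur orthogonal polynomials, so their zeros lie in $[0,\lambda_+)$. Consequently

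$$|\Pi_k|\le\Pi_k(\lambda_+)\ \text{ on }\mathcal B,\qquad \Pi_k(\lambda_*)\ge(1+\delta)\Pi_k(\lambda_+)\ \text{ for }k\ge1,\tag{13}$$

with $\delta=\lambda_*/\lambda_+-1>0$ in the supercritical case.

The vectors $-d_s=Y\sigma''(\hat y)$ are nonnegative and supported on $\mathcal S$. Absorb the sign in (3) into them, expand by (2), and apply Theorem 4. Each averaged argument is, up to $o(1)$ in the maximum norm, its mean over $\mathcal S$ times $Y$. Hence

$$\Sigma_t=F(A)+o(1),\qquad F=\sum_{k\ge0}c_k(t)\Pi_k,\qquad c_k(t)\ge0 .\tag{14}$$

The coefficients depend on the data. The factorial decay in (3) makes $F$ Lipschitz on compact sets, uniformly in $N$. Since $\mathrm{tr}\,\Sigma_t=N$, the trace bound of Lemma 2 gives $c_0(t)=1+o(1)$.

To bound $c_1$ from below, put $t_1=\min(t,1)$. In (3), keep only the terms with $s_1<-t+t_1$ and $|s_i|<t-t_1$ for $i\ge2$. From the product of the last $k-1$ factors, keep only the scalar part. All discarded contributions to $c_1$ are nonnegative.

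The mean of $\sigma''(\hat y_m)$ over $\mathcal S$ is at least a constant $c>0$ everywhere on the sphere, because $|\hat y|^2\le CN$. Also $|\mu|+|\langle d\rangle|\le C$. Thus

$$c_1(t)\ge c\,t_1\,\frac{Z_{t-t_1}}{Z_t}\,c_0(t-t_1)\ge c'\min(t,1),\tag{15}$$

with $c'>0$ independent of $t$.

**The top eigenvector.** Suppose that $a\beta^2>1$. Using (13) and $\Pi_1(\lambda_+)\ge1$,

$$\max_{\mathcal B}F=F(\lambda_+)\ge c_0+c_1,\qquad\frac{F(\lambda_*)}{F(\lambda_+)}\ge1+\frac{\delta\,c_1}{c_0+c_1}.\tag{16}$$

So $v_t$ is asymptotic to the outlier eigenvector of $A$. Moreover, the relative spectral gap of $\Sigma_t$ is bounded below by a constant independent of $t\ge1$.

Suppose instead that $a\beta^2\le1$. On $\mathcal B$ we have $F(\lambda)\le F(\lambda_+)-c_1(\lambda_+-\lambda)$, while $\|\Sigma_t\|=F(\lambda_+)+o(1)$. Therefore $v_t^\top(\lambda_+-A)v_t\to0$. For every $\epsilon>0$, the vector $v_t$ lies asymptotically in the spectral subspace of $A$ above $\lambda_+-\epsilon$. By (12), the limiting mass of $\theta$ in this subspace vanishes as $\epsilon\to0$. ∎

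### B.2 Proof of Theorem 1(ii)

Let $a_0=\beta^{-2}>1$ and $a\in[a_0,a_0+1]$. The Hessian has the same eigenvectors as $H(h)$, where $h=Y\sigma''(\hat y(t))$.

**The curvature cannot become constant.** We claim that there is $\delta>0$ with the following property. For all $W$ on the sphere with $|\theta\cdot W|\le\sqrt N/2$, and all $r\ge0$, at least a fraction $\delta$ of the $m\in\mathcal S$ satisfy $\big||\hat y_m|-r\big|\ge\delta$.

Fix $\epsilon\in(0,1/4)$ with $a_0(1-2\epsilon)>1$, and let $\delta\le\epsilon$. A violating pair $(W,r)$ has $r\le C$. Move $W$ to a $\delta\sqrt N$-net of the region, and $r$ to a $\delta$-grid. By Markov's inequality, at least $(1-2\epsilon)|\mathcal S|$ indices then satisfy $\big||\hat y_m|-r\big|\le C\delta$, where $C$ depends on $\epsilon$ but not on $\delta$.

At a fixed net point, and given the $y_m$, the $\hat y_m$ are independent Gaussians of variance at least $3/4$. A violation thus has probability at most

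$$2^M(C/\delta)^{N+1}(C\delta)^{(1-2\epsilon)|\mathcal S|}+o(1).$$

This tends to zero for small $\delta$, which proves the claim.

By Lemma 1, the claim applies to $W_t$. The empirical law of $(\hat y_m(t))_{m\in\mathcal S}$ therefore belongs to

$$\mathcal P=\Big\{\pi:\ \mathbb E_\pi\hat y^2\le C,\quad \pi\big(\big||\hat y|-r\big|\ge\delta\big)\ge\delta\ \text{ for all }r\ge0\Big\}.$$

This set is weakly compact and does not depend on $t$. Under no law in $\mathcal P$ is $\sigma''(\hat y)$ almost surely constant.

**The teacher spectral measure.** As formal series in $1/z$,

$$(z-H(h))^{-1}=\chi\sum_{k\ge0}\Phi(\underbrace{\zeta,\dots,\zeta}_{k}),\qquad\zeta=\frac{\chi h}{1-\chi h},\qquad\chi z=1+\langle\zeta\rangle.\tag{17}$$

Indeed, call the sum $\Gamma$. Then (2) and the identity $\chi h(1+\zeta)=\zeta$ give $\chi H(h)\Gamma=\langle\zeta\rangle\Gamma+\Gamma-I$.

Comparing (17) for $h=Y$ with (12) gives $\theta^\top\Pi_k(A)\theta\to(a\beta)^k$. For the actual curvature, (11) and Theorem 4 then yield

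$$\theta^\top\Phi(h^{j_1},\dots,h^{j_k})\theta=\prod_{i=1}^k\beta\langle h^{j_i}\rangle+o(1).$$

Pass to a subsequence along which these errors vanish almost surely and the preceding claim eventually holds. For each realization, pass to a further subsequence along which the empirical law converges to some $\pi\in\mathcal P$. By (17) and analytic continuation, the teacher spectral measure of $H(h)$ converges to a law with Cauchy transform

$$\frac{\chi}{1-a\beta\,\mathbb E_\pi\zeta},\qquad z=\frac1\chi+a\,\mathbb E_\pi\frac h{1-\chi h},\qquad h=\sigma''(\hat y).\tag{18}$$

Here $\chi$ is the Cauchy transform of a generalized Marchenko–Pastur law, which has no atoms because $a>1$ and $h>0$ (see [19]). Taking imaginary parts in the equation for $z$ gives $a\,\mathbb E_\pi|\zeta|^2<1$ whenever $\operatorname{Im}z>0$.

**Absence of atoms.** We claim that for $a$ close enough to $a_0$, the quantity $|1-a\beta\,\mathbb E_\pi\zeta|$ is bounded away from zero, uniformly in $\pi\in\mathcal P$ and $\operatorname{Im}z>0$.

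Otherwise there is a sequence along which $a\to a_0$, $\pi$ converges in $\mathcal P$, and $a\beta\,\mathbb E_\pi\zeta\to1$. Along it,

$$a\,\mathbb E_\pi|\zeta-\beta|^2\le1-2\operatorname{Re}(a\beta\,\mathbb E_\pi\zeta)+a\beta^2\to0 .$$

So $\chi h=\zeta/(1+\zeta)$ tends in probability to a nonzero constant, and the ratio of two independent copies of $h$ tends to one. Then $h$ is constant under the limiting law, which is impossible in $\mathcal P$.

Thus (18) is bounded by a constant times $|\chi|$, and the limiting measure has no atoms. Since $\Omega_t$ is the largest atom of the teacher spectral measure, $\Omega_t\to0$. ∎

### B.3 Proof of Theorem 2

Rescale the loss and time so that $\mathbb E\bar D^2=1$. In this subsection,

$$\beta=b\sqrt\gamma=\sqrt{\gamma/\gamma_{\rm cloud}},\qquad V=\mathbb ED^2=\gamma_{\rm Hess}/\gamma_{\rm cloud}.$$

Constants, including those in $O(\cdot)$, do not depend on $\alpha$ or $\tau$. We omit errors that vanish as $N\to\infty$ at fixed $\alpha$.

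Put $[d]=\langle d\rangle/\alpha$ and $\Psi(d_1,\dots,d_k)=(-1)^k\alpha^{-k/2}\Phi(d_1,\dots,d_k)$. The recursion (2) becomes

$$\Psi(d)\Psi(d_1,\dots)=\Psi(d,d_1,\dots)+[dd_1]\,\Psi(d_2,\dots)-\alpha^{-1/2}\Psi(dd_1,d_2,\dots).\tag{19}$$

**The reference matrix.** Fix a bounded function $\psi$ of the label. Let $X_\perp$ be the restriction of $X$ to $\theta^\perp$, which is Gaussian and independent of $(y,Y)$. Along $\theta\oplus\theta^\perp$, the matrix $\Psi(\psi(Y))$ has three blocks.

- The corner entry tends to $\sqrt\gamma\,\mathbb E[\psi(\varphi(G))(1-G^2)]$.
- The off-diagonal column is $-X_\perp^\top(\psi y)/\sqrt{\alpha N}$. Its squared norm tends to $\mathbb E[\psi(Y)^2y^2]$.
- The main block is $-\alpha^{-1/2}(X_\perp^\top\psi X_\perp-\langle\psi\rangle)$.

For bounded diagonal weights of either sign, the spectrum of $X_\perp^\top\psi X_\perp$ follows the associated Marchenko–Pastur law. With probability tending to one, it lies within any fixed distance of the support of that law [19]. For the main block, the limiting law is centered and has free cumulants $(-1)^j\alpha^{1-j/2}\mathbb E\psi^j$ for $j\ge2$.

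These cumulants are dominated by those of a centered free Poisson law with variance $\|\psi\|_2^2$ and jump size $\|\psi\|_\infty/\sqrt\alpha$, where norms refer to the law of the label. The same comparison holds at finite $N$ with empirical moments. So the main block has norm at most $2\|\psi\|_2+\|\psi\|_\infty/\sqrt\alpha$, and

$$\|\Psi(\psi(Y))\|\le C\big(\|\psi\|_4+\|\psi\|_\infty/\sqrt\alpha\big).\tag{20}$$

At fixed $\alpha$, the Arzelà–Ascoli theorem makes (20) uniform over functions with bounded supremum and Lipschitz constant. It therefore applies to the data-dependent functions of Theorem 4(iii).

Let $A=\Psi(\bar D(Y))$. As $\alpha\to\infty$, its main block becomes semicircular, with norm tending to 2. Let $n$ be the unit vector along $\bar D(Y)y$. The off-diagonal column depends on $X_\perp$ only through $X_\perp^\top n$, and resampling this vector changes the main block by $O(\alpha^{-1/2})$.

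Up to such an error, the corner is $\beta$ and the column is a uniform unit vector independent of the main block. The Schur complement of the main block in $z-A$ thus tends to $z-\beta-\chi_{\rm sc}(z)$, locally uniformly off $[-2,2]$.

It follows that the teacher spectral measure of $A$ tends to $\nu_\beta$. The spectrum of $A$ approaches $[-2,2]$, except for one eigenvalue at $\lambda_*=\beta+1/\beta$ when $\beta>1$. Its eigenvector has squared overlap $1-\beta^{-2}$. The generating function $\sum_jU_j(x)w^j=(1-xw+w^2)^{-1}$ also gives

$$\int U_j\,d\nu_\beta=\beta^j .\tag{21}$$

**The predicted labels.** Let $\Theta(\hat y,\hat y',Y)$ be bounded, and Lipschitz in its first two arguments. Then

$$\sup_{W,W'}\Big|\frac1M\sum_m\Theta(x_m\cdot W,x_m\cdot W',Y_m)-\mathbb E\,\Theta(G_1,G_2,Y)\Big|\le C\alpha^{-1/2}.\tag{22}$$

The supremum is over the sphere, and $G_1,G_2$ are standard Gaussians with correlation $q=W\cdot W'/N$, independent of $Y$.

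To prove (22), note that the law of $(x_m,Y_m)$ is within total variation $p$ of the product law. Symmetrization and the vector contraction inequality [20] bound the expected uniform deviation by

$$C\,\mathbb E\sup_W\frac1M\sum_m\epsilon_mx_m\cdot W\le C\alpha^{-1/2},$$

where the $\epsilon_m$ are independent signs. The bounded differences inequality gives concentration around this expectation.

Since $D$ is even, its Hermite expansion gives

$$\mathbb E[D(G_1,Y)D(G_2,Y)]=1+\sum_{j\ge1}w_jq^{2j},\qquad w_j\ge0,\qquad\sum_jw_j=V-1 .$$

Gaussian integration by parts gives $\mathbb E[G_1f(G_1,Y)-D(G_1,Y)]=0$. Hence (22) implies

$$[d_sd_{s'}]\ge1-C\alpha^{-1/2},\qquad[d_s^2]=V+O(\alpha^{-1/2}),\qquad|\mu_s-\langle d_s\rangle|\le C\sqrt\alpha .\tag{23}$$

Two independent runs have $\mathbb E_0q^2\le\|\Sigma_s\|/N\to0$. Applying (22) to their curvatures $d_s,d_s'$ gives

$$\big[(\mathbb E_0d_s-\bar D(Y))^2\big]=\mathbb E_0\big[(d_s-\bar D(Y))(d'_s-\bar D(Y))\big]\le C\alpha^{-1/2},$$

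where the square brackets are the average $[\cdot]$. Empirical means converge uniformly over bounded Lipschitz functions of the label. So the function $\psi_s$ attached to $d_s$ by Theorem 4(iii) satisfies $\|\psi_s-\bar D\|_4\le C\alpha^{-1/8}$.

Now (19), (20) and induction on $j$ give

$$\|\Psi(\psi_1,\dots,\psi_j)\|\le C^j\prod_i\|\psi_i\|_\infty,\qquad \Psi(\psi_{s_1},\dots,\psi_{s_j})=U_j(A)+O(C^j\alpha^{-1/8}).\tag{24}$$

The first bound holds for any functions supplied by Theorem 4(iii).

**The cloud.** Rescaling the times in (3) by $\sqrt\alpha$ turns each factor $-\Phi$ into $\Psi$. Expand by (19) and apply Theorem 4. At order $k$, the terms that use the last summand of (19) contribute at most $C^k\alpha^{-1/2}$ to the integrand, by (24).

Each remaining term is, up to the error in (24), a product of scalars $\mathbb E_0[d_sd_{s'}]$ times some $U_j(A)$. These scalars are positive for large $\alpha$, and $|\log Z_t|\le C\tau$, both by (23). Thus

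$$\Sigma_t=\sum_{j\ge0}c_jU_j(A)+O(e^{C\tau}\alpha^{-1/8}),\qquad c_j\ge0,$$

where the $c_j$ decay factorially, uniformly in $\alpha$.

Taking the trace gives $c_0\to1$. The argument for (15), with the last bound in (23), gives $c_1\ge c\min(\tau,1)$. Finally, (13) holds for the $U_j$ with $\mathcal B=[-2,2]$ and $\delta=(\lambda_*-2)/4$, since their zeros lie in $(-2,2)$.

The top-eigenvector argument of Section B.1 therefore applies. It proves (i). For $\beta>1$, it also bounds the relative gap below by a constant independent of $\tau\ge1$.

**The Hessian.** The matrix $\Psi(d_t)/\sqrt V$ is an affine function of the Hessian. Write $x^k=\sum_jn_{kj}U_j(x)$. By (19), (11), Theorem 4 and (21)–(24),

$$\theta^\top\Psi(d_t)^k\theta\to\sum_jn_{kj}V^{(k-j)/2}\beta^j=V^{k/2}\int x^k\,d\nu_{\beta/\sqrt V}.$$

Since $\beta^2/V=\gamma/\gamma_{\rm Hess}$, the method of moments proves (ii). ∎

## Appendix C. The number of runs

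*Proof of Theorem 3(i).* Let $P_k$ be the projection onto the span of the first $k$ runs. Given the weights, the law of $\theta$ is invariant under orthogonal maps that fix them. Hence

$$\mathbb E(\hat\theta\cdot\theta)^2\le2\,\mathbb E|P_K\theta|^2+\frac2{N-K},\qquad|P_K\theta|^2=\sum_{k\le K}\frac{(\theta^\top(I-P_{k-1})W_t^k)^2}{N-|P_{k-1}W_t^k|^2}.$$

Condition on the teacher, the data and the earlier runs. The $k$-th numerator has mean at most $\|\Sigma_t\|$, which has bounded moments by Lemma 1.

The quantity $|P_{k-1}W^k_t|$ has conditional mean at most $\sqrt{K\|\Sigma_t\|}$. By Poincaré, its fluctuations have bounded moments of every order. So with probability tending to one, all the denominators exceed $N/2$. This gives $\mathbb E|P_K\theta|^2\le CK/N+o(1)$. ∎

*Proof of Theorem 3(ii).* We use the following special case of [21, Theorems 1.5 and 1.7]. Let $V\in\mathbb R^N$ be centered and isotropic. Suppose that for every orthogonal projection $P$ of rank $r\ge1$,

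$$\mathbb P(|PV|^2\ge r+u)\le C/u^2\qquad\text{for all }u\ge r^{3/4},$$

with $C$ independent of $N$. Then the sample covariance $\hat V$ of $\lceil\kappa N\rceil$ independent copies, with $\kappa>1$, satisfies

$$\limsup\mathbb E\lambda_{\max}(\hat V)\le(1+\kappa^{-1/2})^2,\qquad\liminf\mathbb E\lambda_{\min}(\hat V)\ge(1-\kappa^{-1/2})^2 .$$

Fix any sequence of data sets with $\|X\|\le2+\sqrt\alpha$. Put $\Lambda=\|\Sigma_t\|\ge1$ and

$$V=\Lambda^{-1/2}\big(W_t+(\Lambda I-\Sigma_t)^{1/2}\xi\big),$$

where $\xi$ is an independent standard Gaussian vector. Then $V$ is centered and isotropic. It is a Lipschitz function of $(W_0,\xi)$, with a constant independent of $N$. Concentration of measure bounds the probability above by $2e^{-cu^{2/3}}$, so the hypothesis holds.

Since $\frac1N\mathrm{tr}\,\hat V\to1$ in $L^1$, we obtain $\mathbb E\|\hat V-I\|\le4\kappa^{-1/2}+o(1)$. Averaging over the copies of $\xi$ and using Jensen's inequality gives

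$$\mathbb E_0\|\hat\Sigma_t-\Sigma_t\|\le\big(4\kappa^{-1/2}+o(1)\big)\|\Sigma_t\| .$$

The Davis–Kahan inequality [22] states that

$$\sin\angle(\hat v_t,v_t)\le\frac{2\|\hat\Sigma_t-\Sigma_t\|}{\lambda_1(\Sigma_t)-\lambda_2(\Sigma_t)}.$$

By (15), (16) and their counterparts in Section B.3, the denominator is at least $c\|\Sigma_t\|$ with probability tending to one. The constant $c$ does not depend on $t\ge1$ (respectively $\tau\ge1$), and the claim follows. ∎
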